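# A sharp step size threshold for Douglas–Rachford splitting with inertia close to one on regularized least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial Douglas–Rachford method with step size $\gamma$ and relaxation parameter $\alpha$ for solvable problems $\min(f+g)$ in real Hilbert spaces. Here $f$ is a convex quadratic with $L$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and the resolvent of $\nabla f$ is applied first. For $0<\alpha<2/3$, we prove that the method converges weakly for all such problems and all constant inertial factors in $(0,1)$ if and only if

$$\gamma L\le \alpha+\sqrt{1+\min\{\alpha^2,\;2\alpha-3\alpha^2\}}.$$

For the classical choice $\alpha=1/2$, the right-hand side is the golden ratio. Strictly below the threshold, the inertial factors $1-\hat\theta/n$ with $\hat\theta>3$ yield weak convergence and the rate $o(n^{-2})$ for the objective values. Above it, we construct a least squares problem over a polytope in $\mathbb R^4$ on which the method cycles, from an open set of starting points, for all inertial factors close enough to one.

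**Keywords** Douglas–Rachford splitting · Inertial Krasnosel'skiĭ-Mann method · Image restoration · Sharp step size · Weak convergence

## 1 Introduction

Inertial Krasnosel'skiĭ-Mann iterations, and in particular the inertial Douglas–Rachford method, converge under conditions which tie the inertial factor to the relaxation parameter (see Alvarez and Attouch 2001; Bot et al. 2015; Attouch and Cabot 2020). Izuchukwu et al. (2023) extended this theory to countable families of nonexpansive mappings. They tested the resulting Douglas–Rachford method on the image restoration problem

$$\min_x\ \|Dx-u\|_2^2+\beta\|x\|_1, \tag{1.1}$$

where $D$ is a blurring operator, $u$ is the observed image and $\beta>0$.

The inertial factors in their experiments tend to $0.95$ and $0.99$. These choices violate the hypothesis of their convergence theorem, yet the reported results are good. Problem (1.1) has a feature which the general theory does not use: one of its terms is quadratic.

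**Question:** If one of the two functions is quadratic, for which step sizes does the Douglas–Rachford method tolerate inertial factors arbitrarily close to one?

For a relaxation parameter $\alpha\in(0,2/3)$, put

$$\ell_1=\alpha+\sqrt{1+\alpha^2},\qquad \ell_2=\alpha+\sqrt{1+2\alpha-3\alpha^2},\qquad \ell(\alpha)=\min\{\ell_1,\ell_2\}.$$

The minimum is $\ell_1$ for $\alpha\le1/2$ and $\ell_2$ for $\alpha\ge1/2$. It increases from $1$ to $5/3$, and $\ell(1/2)=(1+\sqrt5)/2$. Let $\gamma$ be the step size and let $L$ bound the Hessian of the quadratic term. Our answer is as follows.

- If $\gamma L\le\ell(\alpha)$, the method converges weakly on every solvable problem whenever the inertial factors have a limit in $(0,1)$.
- If $\gamma L<\ell(\alpha)$, the factors $1-\hat\theta/n$ with $\hat\theta>3$ are also allowed, and they give the rate $o(n^{-2})$.
- If $\gamma L>\ell(\alpha)$, every inertial sequence which is eventually close enough to one fails on some problem. For $\alpha>2/3$, this happens at every step size.
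- For $1/2\le\alpha<2/3$ and constant inertial factors, the threshold is already sharp for problem (1.1) in $\mathbb R^2$.

Section 2 compares these statements with earlier work, and Sect. 3 collects the tools. The convergence theorem and the counterexamples are in Sect. 4. We return to problem (1.1) in Sect. 5 and list the undecided cases in Sect. 6.

## 2 Relation with existing results

Let $H$ be a real Hilbert space. For a maximal monotone operator $A$, write $J_{\gamma A}=(I+\gamma A)^{-1}$ and $R_{\gamma A}=2J_{\gamma A}-I$. The inertial Douglas–Rachford method for minimizing $f+g$ is

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha_n)w_n+\alpha_nTw_n,\end{cases}\qquad T=R_{\gamma\partial g}R_{\gamma\nabla f}. \tag{2.1}$$

The mapping $T$ is nonexpansive, and $J_{\gamma\nabla f}$ maps its fixed points to minimizers (Lions and Mercier 1979). For constant parameters, condition (4.1) of Izuchukwu et al. (2023) becomes

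$$(1-\alpha)(1-\theta)^2>\alpha\theta(1+\theta). \tag{2.2}$$

For $\alpha=1/2$ this means $\theta<1/3$. Their assumptions also exclude every sequence with $\theta_n\to1$.

The closest earlier result is due to Patrinos et al. (2014); see also Giselsson and Fält (2018). For quadratic $f$ and $\gamma L<1$, they identified the Douglas–Rachford step with a scaled gradient step on a convex envelope. They deduced the rate $O(n^{-2})$ for Nesterov's inertia with $2\alpha=(1-\gamma L)/(1+\gamma L)$. Goldstein et al. (2014) accelerated the alternating direction method under strong convexity of both terms. Poon and Liang (2019) explained the poor performance of inertia on some problems by spiralling trajectories.

We are not aware of a convergence theorem for (2.1) with general $g$, inertia close to one and $\gamma L>1$, or of an earlier determination of the threshold. Our contributions, and the ideas we borrow, are the following.

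- When $\gamma L>1$, the derivative of $T$ can have nonreal eigenvalues, so in general no metric turns (2.1) into a gradient method. We instead compare the current objective value with those one, two and three steps earlier. Such combinations are the multipliers of Zames and Falb (1968), used in optimization by Lessard et al. (2016). What is new here is an explicit choice which reaches the exact threshold.
- We pass from the resulting energy inequality to rates by the weighted summation of Chambolle and Dossal (2015), Attouch and Peypouquet (2016) and Attouch and Cabot (2018).
- Our counterexamples are related to the cycles on regular polygons which Goujaud et al. (2023) built for the heavy-ball method. For $\alpha<1/2$, we need both a fast and a slow rotation. In this range, an eigenvalue analysis of quadratic problems gives the larger value $\ell_2$ and misses the true threshold (Remark 5.3).

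## 3 Preliminaries

**Lemma 3.1** (Opial 1967; Browder 1968). *Let $T:H\to H$ be nonexpansive with a fixed point. Suppose that $\|x_n-Tx_n\|\to0$ and that $\lim\|x_n-z\|$ exists for every fixed point $z$. Then $\{x_n\}$ converges weakly to a fixed point of $T$.*

**Proposition 3.2** (Attouch and Cabot 2020, Proposition 3.1). *Let $\theta_n\in[0,1)$ satisfy*

$$\lim_{n\to\infty}\Big(\frac1{1-\theta_{n+1}}-\frac1{1-\theta_n}\Big)=\tau\in[0,1). \tag{3.1}$$

*Then the numbers $t_n=1+\sum_{l\ge n}\prod_{j=n}^l\theta_j$ are finite, and*

$$t_n=1+\theta_nt_{n+1},\qquad (1-\theta_n)t_{n+1}\to\frac1{1-\tau},\qquad 1-\theta_{n+1}\sim1-\theta_n,\qquad t_{n+1}\sim t_n .$$

For a real sequence $\{d_n\}$, consider a quadratic form $B_n=\sum_{i,j=0}^4B_{ij}d_{n+1-i}d_{n+1-j}$ with a real symmetric matrix. Its *symbol* is $\sum B_{ij}\cos((i-j)\omega)$. This is the value of the form on $d_n=e^{in\omega}$ when products are read as inner products in $\mathbb C=\mathbb R^2$.

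**Lemma 3.3** *Let the $B_{ij}$ depend continuously on a parameter $\lambda$ in a compact interval. Suppose that, for each $\lambda$, the symbol is nonnegative and not identically zero. Then*

$$B_n=V_{n+1}-V_n+\Big(\sum_{j=0}^4\psi_jd_{n+1-j}\Big)^2,\qquad V_n=\sum_{i,j=0}^3V_{ij}d_{n-i}d_{n-j},$$

*where the real coefficients $\psi_j$ and $V_{ij}$ are continuous in $\lambda$.*

*Proof* By the Fejér–Riesz theorem (Szegő 1975, Sect. 1.2), the symbol equals $|\psi(e^{i\omega})|^2$ for a unique real polynomial $\psi$ of degree at most four with $\psi(0)>0$ and no zeros in the open unit disc. Its coefficients are bounded, so uniqueness and Hurwitz's theorem show that they are continuous in $\lambda$.

After the square is subtracted, the symbol vanishes. Hence every diagonal of the remaining matrix sums to zero, and the partial sums along the diagonals give the $V_{ij}$. ∎

**Remark 3.4** Suppose that an inequality between real quadrat forms, with coefficients continuous in $\lambda$, holds on an interval containing the spectrum of a self-adjoint operator $Q$. By the spectral theorem, it remains true in $H$ when $\lambda$ is replaced by $Q$ and products by inner products.

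**Remark 3.5** For $-1/3<\chi<1$ and $0\le\theta\le1$, both roots of $z^2-\chi((1+\theta)z-\theta)$ lie in the open unit disc. Indeed, this polynomial is positive at $\pm1$, and its constant term has modulus less than one.

## 4 Main results

**Assumption 4.1**

(a) The function $f:H\to\mathbb R$ is a continuous quadratic with $0\preceq\nabla^2f\preceq LI$, where $L>0$. The function $g$ is proper, convex and lower semicontinuous, and $f+g$ has a minimizer.

(b) We have $\gamma>0$, $0<\alpha<2/3$, $\alpha_n\in(0,1)$, $\theta_n\in[0,1)$ and $\theta_n\to\theta$. Moreover, one of the following holds:

&nbsp;&nbsp;(i) $0<\theta<1$, $\alpha_n\to\alpha$ and $\gamma L\le\ell(\alpha)$;

&nbsp;&nbsp;(ii) $\theta=1$, (3.1) holds with $\tau<1/3$, $\alpha_n\equiv\alpha$ and $\gamma L<\ell(\alpha)$.

In case (i), (3.1) holds with $\tau=0$. If $\theta_n=1-\hat\theta/n$ for large $n$, then $\tau=1/\hat\theta$. We write $\eta_n=1-\theta_n$ and $\eta=1-\theta$.

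We now restate (2.1) so as to display its approximate solutions $p_n$.

**Algorithm 4.2** *Given $x_0,x_1\in H$, compute for $n\ge1$*

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ p_n=J_{\gamma\partial g}(R_{\gamma\nabla f}w_n),\\ x_{n+1}=w_n+2\alpha_n(p_n-J_{\gamma\nabla f}w_n).\end{cases}$$

Fix a minimizer $p^*$. In the proofs, we measure $p_n$ from $p^*$, and we measure $x_n$ and $w_n$ from the fixed point $p^*+\gamma\nabla f(p^*)$. Put

$$Q=\gamma\nabla^2f,\qquad J=(I+Q)^{-1},\qquad \|x\|_Q^2=\langle Qx,x\rangle,$$

$$h(p)=\gamma\big[g(p^*+p)-g(p^*)+\langle\nabla f(p^*),p\rangle\big].$$

Then $h\ge h(0)=0$. To an arbitrary sequence $\{x_n\}$ we attach $d_n=x_n-x_{n-1}$, $w_n=x_n+\theta_nd_n$ and

$$e_n=\frac{d_{n+1}-\theta_nd_n}{2\alpha_n},\qquad p_n=Jw_n+e_n,\qquad v_n=-QJw_n-e_n. \tag{4.1}$$

Since $p_n+v_n=(2J-I)w_n$, the sequence is generated by Algorithm 4.2 if and only if

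$$v_n\in\partial h(p_n)\quad\forall n\ge1. \tag{4.2}$$

In that case, $\phi_n=h(p_n)+\frac12\|p_n\|_Q^2$ is $\gamma$ times the objective error.

Both the convergence theorem and the counterexamples rest on the next computation. For $\lambda\ge0$ and $\omega\in\mathbb R$, set

$$a=\frac{2\alpha\lambda}{1+\lambda},\qquad b=2\alpha-a,\qquad y=2-2\cos\omega,$$

$$\kappa=b-a+ab=\frac{2\alpha(1+2\alpha\lambda-\lambda^2)}{(1+\lambda)^2}.$$

Note that $\kappa\ge0$ if and only if $\lambda\le\ell_1$.

**Lemma 4.3** *Let $H=\mathbb C$, $Q=\lambda I$, $\theta_n\equiv\theta\in[0,1]$, $\alpha_n\equiv\alpha$ and $x_n=e^{in\omega}$. Then, for every integer $k$,*

$$-4\alpha^2\langle v_n,p_n-p_{n-k}\rangle=F\,(1-\cos k\omega)+G\,\big(\cos((k-1)\omega)-\cos\omega\big), \tag{4.3}$$

*where*

$$F=\theta\big[(1-b)(y-a)^2+a\kappa\big]+\eta\big[\kappa+(1-b)(\eta+a\theta)y\big],\qquad G=(b-a)(\eta+\theta y).$$

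*As functions of $a$, with $b=2\alpha-a$, $G$ is affine and $F$ is quadratic with leading coefficient $-1-\theta(1+\theta)y$.*

*Proof* Put $z=e^{i\omega}$, $w=1+\theta-\theta\bar z$ and $r=z-w$. Then $2\alpha p_n=(r+bw)z^n$ and $-2\alpha v_n=(r+aw)z^n$. Moreover,

$$\begin{aligned}|w|^2&=1+\theta(1+\theta)y, & |r|^2&=y(\eta^2+\theta y),\\ 2\operatorname{Re}(r\bar w)&=1-|r|^2-|w|^2, & \operatorname{Im}(r\bar w)&=(\eta+\theta y)\sin\omega.\end{aligned} \tag{4.4}$$

It follows that

$$\overline{(r+aw)}(r+bw)=(1-\alpha)|r|^2+\alpha+(ab-\alpha)|w|^2-iG\sin\omega=F-Gz. \tag{4.5}$$

The second equality is checked by comparing the coefficients of $1$, $y$ and $y^2$ in the real parts. It also gives the last assertion. Multiplying (4.5) by $1-z^{-k}$ and taking real parts, we obtain (4.3). ∎

Let $Y\in(0,1)$ solve $Y(1+Y)=\alpha/(1-\alpha)$, and put $\rho=1-1/(2\alpha)$. Then $\ell_2=1+2(1-\alpha)Y$. At $\lambda=\ell_2$, substitution gives

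$$b=\frac Y{1+Y},\qquad a=\ell_2b,\qquad 1-b-\rho(a-b)=\frac{ab}{Y^2}.$$

Consequently, at $\lambda=\ell_2$,

$$\kappa=\rho(a-b)Y,\qquad (1-b)(y-a)^2+a\kappa=\rho(a-b)y^2+ab\,(1-y/Y)^2. \tag{4.6}$$

**Lemma 4.4** *Let Assumption 4.1(b) hold. Then $a<1$ for $0\le\lambda\le\gamma L$. Furthermore, there are $c>0$ and $\mu_1,\mu_2,\mu_3\ge0$ with $\sum_k k\mu_k=1$ such that*

$$U=\mu_1+\mu_2(4-y)+\mu_3(3-y)^2,\qquad E=\mu_1-\mu_3(3-y)$$

*satisfy*

$$\Pi:=UF+EG\ge c(\eta+\lambda+y)\qquad\forall\lambda\in[0,\gamma L],\ y\in[0,4]. \tag{4.7}$$

*Proof* We normalize the weights at the end. We first find weights for which $\Pi\ge0$ at $\lambda=0$ and at $\lambda=\ell(\alpha)$. The second inequality will be strict whenever $0<\theta<1$ and $U(y)>0$.

*Step 1: $\alpha\le1/2$.* Take $(\mu_1,\mu_2,\mu_3)=(0,1,0)$, so that $\Pi=(4-y)F$. Here $a<1$ and $b\le1$, so $F\ge0$ whenever $\kappa\ge0$. At $\lambda=\ell_1$, we have $\kappa=0$, $a>0$ and $b<1$, so $F>0$ if $0<\theta<1$.

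*Step 2: $1/2<\alpha<2/3$.* Now $0<\rho<1/4$. Define

$$\zeta=1-4\rho=\frac2{Y(1+Y)}-1,\qquad \sigma=1-\frac{\zeta(12-8Y)}{(4-Y)^2-\zeta Y^2}.$$

We have $1-Y\le\zeta<1$, and the last denominator exceeds $16-8Y$. Hence $4\rho<\sigma<1$. Since $2Y(12-8Y)\le16-8Y$, we also have $2Y(1-\sigma)\le\zeta$. Therefore $1+2\sigma Y\ge3-3\zeta=12\rho$, and the weights

$$\mu_1=3+\sigma Y^2,\qquad \mu_2=\frac{1+2\sigma Y+\rho(1-\sigma)Y^2}{4\rho}-3,\qquad \mu_3=1$$

are nonnegative. They give $E=\sigma Y^2+y$ and $U=E+(4-y)(\mu_2+3-y)\ge\mu_1$. Moreover,

$$E-\rho yU=(y-Y)^2(\sigma-\rho y). \tag{4.8}$$

Indeed, these two cubics have the same leading coefficient, the same value and derivative at $0$, and the same value at $4$.

We claim that $\nu=E/U$ satisfies, on $[0,4]$,

$$\nu\ge\rho y,\qquad y(\nu-\rho y)\le(1-y/Y)^2,\qquad \nu<\rho Y+y. \tag{4.9}$$

The first two inequalities follow from (4.8), since $\sigma>4\rho$ and $\sigma Y^2y\le\mu_1\le U$. For $y\ge1$, the third follows from $\nu\le(1+y)/3$. For $y\le1$, it follows from $U>3$ and $U\ge2(\mu_2+3)>\sigma Y/\rho$.

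At $\lambda=0$, we have $1-b=-\rho b$, and so

$$F+\nu G=b\big[\eta-\rho y(\eta^2+\theta y)+\nu(\eta+\theta y)\big]\ge0 .$$

At $\lambda=\ell_2$, (4.6) gives $\kappa>0$. Thus $0<a-b<ab$ and $a<b/(1-b)=Y<1$. By (4.6) again,

$$F+\nu G=\theta\big[ab(1-y/Y)^2-(a-b)y(\nu-\rho y)\big]+\eta\big[\kappa+(1-b)(\eta+a\theta)y-(a-b)\nu\big].$$

The first bracket is nonnegative by (4.9). Since $(1-b)(\eta+a\theta)\ge(1-b)a\ge a-b$, the second is at least $(a-b)(\rho Y+y-\nu)>0$.

*Step 3: strictness.* By Lemma 4.3, $\Pi$ is concave in $a$, and strictly concave where $U>0$. Hence, at $\lambda=\gamma L$, we have $\Pi\ge0$ on $[0,4]$ and $\Pi>0$ on $[0,4)$.

Increase $\mu_1$ by $\varepsilon>0$. This adds $\varepsilon(F+G)$ to $\Pi$. At $y=4$, (4.5) gives

$$F+G=\big(2+2\theta-a(1+2\theta)\big)\big(2+2\theta-b(1+2\theta)\big)>0,$$

because $a,b<4/3$. By compactness, for small $\varepsilon$, the new $\Pi$ has a positive minimum over $[0,4]$ at $\lambda=\gamma L$.

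At $\lambda=0$, where $b=2\alpha$,

$$F+G=2b\eta+b\theta y+(1-b)y(\eta^2+\theta y)\ge\min\{b,4-3b\}\,(\eta+\theta y),$$

and $\eta+\theta y\ge(\eta+y)/5$. Concavity in $a$ now gives (4.7), since $a$ is comparable to $\lambda$. Finally, we divide the weights by $\sum_kk\mu_k$. ∎

Fix these weights. Since $-v_n=(I-Q)e_n+Qp_n$, the following two expressions agree:

$$\begin{aligned}q_n&:=\sum_{k=1}^3\mu_k\Big[\langle(I-Q)e_n,p_n-p_{n-k}\rangle+\tfrac12\|p_n-p_{n-k}\|_Q^2\Big]\\ &=-\sum_{k=1}^3\mu_k\Big[\langle v_n,p_n-p_{n-k}\rangle+\tfrac12\|p_n\|_Q^2-\tfrac12\|p_{n-k}\|_Q^2\Big].\end{aligned} \tag{4.10}$$

The first shows that $q_n$ is a quadratic form in $d_{n+1},\dots,d_{n-3}$ alone. We also put

$$\Psi_n=\frac12\sum_{k=1}^3\mu_k\sum_{j=1}^k\|p_{n-j}\|_Q^2,\qquad M_n=\sum_{j=0}^3\|d_{n-j}\|^2,\qquad K_n=\frac{\|d_n\|^2}{4\alpha},$$

$$\Delta_n=\eta\|d_n\|^2+\|d_n\|_Q^2+\sum_{j=0}^3\|d_{n+1-j}-d_{n-j}\|^2 .$$

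In the next two proofs, a bar marks a quantity computed from the same sequence $\{x_n\}$, but with the constant parameters $\theta$ and $\alpha$. When $\theta=1$, (4.1) and $I-J=QJ$ give, for $1\le k\le3$,

$$\bar e_n=O(\Delta_n^{1/2}),\qquad \bar p_n-\bar p_{n-k}=kd_n+O(\Delta_n^{1/2}),\qquad \|\bar p_n-\bar p_{n-k}\|_Q=O(\Delta_n^{1/2}). \tag{4.11}$$

**Lemma 4.5** *Let Assumption 4.1 hold. There are $c>0$ and a bounded quadratic form $V_n$ in $d_n,\dots,d_{n-3}$ such that every sequence $\{x_n\}$ satisfies the following:*

*(a) $\bar q_n\ge V_{n+1}-V_n+c\Delta_n$;*

*(b) $\bar\Psi_n+V_n\ge c(\|x_n\|_Q^2+M_n)$;*

*(c) if $\theta=1$, then for each $\varepsilon>0$ we have $V_n\le(1+\varepsilon)K_n+C_\varepsilon\Delta_n$ with a constant $C_\varepsilon$.*

*Proof* By Remark 3.4, it suffices to treat real sequences and $Q=\lambda\in[0,\gamma L]$, with constants independent of $\lambda$.

(a) On $x_n=e^{in\omega}$, we have $|d_n|^2=y$ and $|\bar p_n|$ is constant. Also,

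$$\sum_k\mu_k(1-\cos k\omega)=\frac{yU}2,\qquad \sum_k\mu_k\big(\cos((k-1)\omega)-\cos\omega\big)=\frac{yE}2 .$$

By (4.3) and (4.10), the symbol of $\bar q_n$ is therefore $\Pi/(8\alpha^2)$. The symbol of $\Delta_n$ is $\eta+\lambda+4y$. For small $c$, Lemmas 4.4 and 3.3 yield

$$\bar q_n-c\Delta_n=V_{n+1}-V_n+\Big(\sum_j\psi_jd_{n+1-j}\Big)^2. \tag{4.12}$$

(b) By continuity, we may assume that $\lambda>0$. Both sides depend only on $x_{n-4},\dots,x_n$. We may therefore continue the sequence by $x_{k+1}=(1-a)\bar w_k$ for $k\ge n$.

Then $\bar v_k=0$, so $\bar q_k=\bar\Psi_k-\bar\Psi_{k+1}$ by (4.10). Also, $x_k\to0$ by Remark 3.5. Summing (a), we obtain

$$\bar\Psi_n+V_n\ge c\sum_{k\ge n}\Delta_k .$$

Put $m=\eta+a\theta\le1$ and $I_k=(1-m/2)d_k^2+ax_kx_{k-1}$. The recursion reads $d_{k+1}-d_k+md_k+ax_k=0$. Multiplying it by $d_{k+1}+d_k$ gives

$$I_k-I_{k+1}=\tfrac m2(d_{k+1}+d_k)^2 .$$

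Using $x_nd_n\le\frac23x_n^2+\frac38d_n^2$ and $m\le2(\eta+\lambda)$, we find that

$$\tfrac18(d_n^2+ax_n^2)\le I_n\le2m\sum_{k\ge n}d_k^2\le4\sum_{k\ge n}\Delta_k .$$

Since $M_n=O(d_n^2+\Delta_n)$, assertion (b) follows after decreasing $c$.

(c) By (4.10), (4.11) and $\sum_k k\mu_k=1$,

$$\bar q_n=\bar e_nd_n+O(\Delta_n)=K_{n+1}-K_n+O(\Delta_n).$$

Evaluating (4.12) on $d_k\equiv1$ gives $(\sum_j\psi_j)^2=O(\lambda)$. Hence the square in (4.12) is $O(\Delta_n)$ on every sequence. The form $V_n'=V_n-K_n$ therefore satisfies $V'_{n+1}-V'_n=O(\Delta_n)$.

Let $s$ be the sum of the coefficients of $V'_n$. For $\lambda>0$, take $d_k=\lambda^{-1/2}+k-n$. Then $\Delta_n=5$ and $V'_{n+1}-V'_n=2s\lambda^{-1/2}+O(1)$. Thus $s=O(\sqrt\lambda)$, and $s=0$ at $\lambda=0$ by continuity. It follows that

$$V'_n=O\big(|d_n|\Delta_n^{1/2}+\Delta_n\big)$$

on every sequence. Young's inequality gives (c). ∎

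We can now prove convergence.

**Theorem 4.6** *Let Assumption 4.1 hold. Then the sequence $\{x_n\}$ generated by Algorithm 4.2 converges weakly to a fixed point of $T$, and $\{p_n\}$ converges weakly to a minimizer of $f+g$. Moreover,*

$$(f+g)(p_n)-\min(f+g)=o\Big(1\Big/\sum_{k=1}^n\frac1{1-\theta_k}\Big).$$

*This is $o(n^{-1})$ in case (i). It is $o(n^{-2})$ in case (ii) if $\theta_n=1-\hat\theta/n$ for large $n$, with $\hat\theta>3$.*

*Proof* Put

$$\Phi_n=\sum_{k=1}^3\mu_k\sum_{j=1}^k\phi_{n-j},\qquad W_n=\Phi_n+V_n .$$

Thus $\Phi_n$ is a convex combination of $\phi_{n-1},\phi_{n-2},\phi_{n-3}$. By (4.2) and (4.10), $\Phi_{n+1}-\Phi_n\le-q_n$. Lemma 4.5(a) then gives

$$W_{n+1}\le W_n-c\Delta_n-(q_n-\bar q_n). \tag{4.13}$$

We have $\Phi_n\ge\Psi_n$ and $\Psi_n-\bar\Psi_n=o(1)(\|x_n\|_Q^2+M_n)$. By Lemma 4.5(b) and $V_n=O(M_n)$, for large $n$,

$$W_n\ge\tfrac c2M_n\ge0,\qquad \phi_{n-1}=O(W_n). \tag{4.14}$$

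Next we compare with the minimizer. From $h(p_n)\le\langle v_n,p_n\rangle$, (4.1) and $\|Q\|\le2$, we get

$$\phi_n\le-\langle e_n,w_n\rangle-\|e_n\|^2+\|e_n\|_Q^2-\tfrac12\|Jw_n-e_n\|_Q^2\le-\langle e_n,w_n\rangle+\|e_n\|^2 .$$

Put $\Gamma_n=\|x_n\|^2$. We have $x_{n+1}=w_n+2\alpha_ne_n$ and

$$\|w_n\|^2=\Gamma_n+\theta_n(\Gamma_n-\Gamma_{n-1})+\theta_n(1+\theta_n)\|d_n\|^2 .$$

Hence

$$4\alpha_n\phi_n+\Gamma_{n+1}-\Gamma_n-\theta_n(\Gamma_n-\Gamma_{n-1})\le2\|d_n\|^2+8\|e_n\|^2 .$$

After multiplication by $t_{n+1}$, the terms containing $\Gamma$ become $Z_{n+1}-Z_n$, where $Z_n=\Gamma_{n-1}+t_n(\Gamma_n-\Gamma_{n-1})$.

We have $Z_n\ge-1$ infinitely often. Otherwise $\Gamma_n-\Gamma_{n-1}\le-1/t_n$ for all large $n$, which is impossible because $t_n=O(n)$ and $\Gamma_n\ge0$. Consequently, for infinitely many $N$,

$$4\sum_{n\le N}\alpha_nt_{n+1}\phi_n\le C+\sum_{n\le N}t_{n+1}\big(2\|d_n\|^2+8\|e_n\|^2\big). \tag{4.15}$$

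We claim that

$$\sum_nt_{n+1}\big(\|d_n\|^2+\Delta_n\big)<\infty. \tag{4.16}$$

Here and below, the sums start at a fixed large index.

*Case (i).* Since $\eta>0$, we have $\|d_{n+1}\|^2+M_n=O(\Delta_n)$. Thus $q_n-\bar q_n=o(1)\Delta_n$, and (4.13) gives $W_{n+1}\le W_n-\frac c2\Delta_n$ for large $n$. As $\{t_n\}$ is bounded, (4.16) follows.

*Case (ii).* Here $e_n=\bar e_n+\eta_nd_n/(2\alpha)$ and $p_n-\bar p_n=O(\eta_n\|d_n\|)$. By (4.10), (4.11) and $\eta_{n-k}\sim\eta_n$,

$$q_n-\bar q_n=2\eta_nK_n+O\big(\eta_n\|d_n\|\Delta_n^{1/2}+\eta_n\Delta_n+\eta_n^2\|d_n\|^2\big).$$

Young's inequality and (4.13) give, for large $n$,

$$W_{n+1}\le W_n-(2-o(1))\eta_nK_n-\tfrac c2\Delta_n. \tag{4.17}$$

Let $A_N=\sum_{n\le N}t_{n+1}K_n$ and $B_N=\sum_{n\le N}t_{n+1}^2\Delta_n$. Suppose that $A_N+B_N\to\infty$. Since $t_n\to\infty$, we have $\sum_{n\le N}t_{n+1}\Delta_n=o(A_N+B_N)$. Also, $\|e_n\|^2=O(\Delta_n+\eta_n^2K_n)$. Along the indices in (4.15), we therefore have

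$$\sum_{n\le N}t_{n+1}\phi_n\le2A_N+o(A_N+B_N).$$

By Lemma 4.5(c) and $t_{n+1}\sim t_n$, along the same indices,

$$\sum_{n\le N}t_{n+1}W_n\le3A_N+o(A_N+B_N).$$

Proposition 3.2 gives $t_{n+1}-t_n=\eta_nt_{n+1}-1\to\tau/(1-\tau)$, and so

$$t_{n+1}^2-t_n^2=\Big(\frac{2\tau}{1-\tau}+o(1)\Big)t_{n+1}.$$

Multiplying (4.17) by $t_{n+1}^2$, summing and using $W_{N+1}\ge0$, we arrive at

$$\frac2{1-\tau}A_N+\frac c2B_N\le\frac{6\tau}{1-\tau}A_N+o(A_N+B_N).$$

This contradicts $\tau<1/3$, and (4.16) is proved.

In both cases, (4.15) and (4.16) imply that $\sum t_{n+1}W_n<\infty$. Since $\{W_n\}$ is eventually nonincreasing, for large $m$ and $n>m$,

$$W_n\sum_{m<k\le n}t_{k+1}\le\sum_{k>m}t_{k+1}W_k .$$

Letting $n$ and then $m$ tend to infinity, we see that $W_n\sum_{k\le n}t_{k+1}\to0$. The stated rate follows from (4.14) and Proposition 3.2.

Finally, let $z$ be any fixed point of $T$, and put $\delta_n=\max\{\|x_n-z\|^2-\|x_{n-1}-z\|^2,0\}$. From $\|x_{n+1}-z\|\le\|w_n-z\|$, we obtain

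$$t_{n+1}\delta_{n+1}\le(t_n-1)\delta_n+2t_{n+1}\|d_n\|^2 .$$

Thus $\sum\delta_n<\infty$, and $\lim\|x_n-z\|$ exists. Moreover, $d_n\to0$ and $Tw_n-w_n=2e_n\to0$, so $x_n-Tx_n\to0$. Lemma 3.1 gives the weak convergence of $\{x_n\}$. The assertion about $p_n=Jw_n+e_n$ follows because $J$ is a bounded linear operator. ∎

We now turn to step sizes above the threshold.

**Lemma 4.7** *Let $0<\alpha<2/3$, $\gamma L>\ell(\alpha)$, $H=\mathbb C^2$, $Q=\operatorname{diag}(\gamma L,0)$, $\theta_n\equiv1$ and $\alpha_n\equiv\alpha$. There is a sequence*

$$\hat x_n=(e^{in\omega},Ae^{in\omega'}),\qquad A>0,\quad \omega,\omega'\in(0,\pi),$$

*of some period $N$, for which the vectors (4.1) satisfy*

$$S_k:=4\alpha^2\langle\hat v_n,\hat p_n-\hat p_{n-k}\rangle>0\qquad\text{whenever }N\nmid k. \tag{4.18}$$

*Proof* Let $a,b,y,F,G$ refer to the first coordinate. Since $\gamma L>1$, we have $a>b$ and $G<0$. For the second coordinate, the corresponding quantities are

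$$y'=2-2\cos\omega',\qquad F'=(1-2\alpha)y'^2,\qquad G'=2\alpha y'.$$

*Case $\alpha>1/2$.* Take $\omega'=\omega$ and $A^2=(a-b)/(2\alpha)$. Then $G+A^2G'=0$, and (4.3) gives

$$S_k=-\big[F-\rho(a-b)y^2\big](1-\cos k\omega).$$

For $y=Y$, the bracket is strictly concave in $a$. It vanishes at $\lambda=0$ and, by (4.6), at $\lambda=\ell_2$. Hence it is negative at $\lambda=\gamma L$. Choose $\omega\in2\pi\mathbb Q$ with $y$ close enough to $Y$, and let $N$ be the least period.

*Case $\alpha\le1/2$.* Now $\kappa<0$. Choose $\omega\in2\pi\mathbb Q$ with $y$ so close to $a$ that $F=(1-b)(y-a)^2+a\kappa<0$. Let $N$ be a large multiple of the period of $e^{in\omega}$, and put $\omega'=2\pi/N$. Define $A$ by

$$A^2G'(1-\cos\omega')=G_0:=|G|(1-\cos\omega).$$

Then $A^2F'=G_0(1-2\alpha)/\alpha$ does not depend on $N$. With $j=k-1$, (4.3) gives

$$S_k=|F|(1-\cos k\omega)-A^2F'(1-\cos k\omega')+G_0\Big[\frac{1-\cos j\omega'}{1-\cos\omega'}-\frac{1-\cos j\omega}{1-\cos\omega}\Big].$$

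By periodicity, it suffices to consider $|j|\le N/2$ with $j\ne-1$. The first fraction is then at least $4j^2/\pi^2$, while all other terms are bounded independently of $j$ and $N$. Thus $S_k>0$ for $|j|\ge j_0$, where $j_0$ does not depend on $N$.

For each of the finitely many remaining $j$, as $N\to\infty$,

$$S_k\to|F|(1-\cos k\omega)+G_0\Big[j^2-\frac{1-\cos j\omega}{1-\cos\omega}\Big].$$

If $|j|\ge2$, the bracket is positive. If $j\in\{0,1\}$, the bracket vanishes and the first term is positive. Hence (4.18) holds for large $N$. ∎

**Theorem 4.8** *Let $\alpha_n\equiv\alpha\in(0,2/3)$ and $\gamma L>\ell(\alpha)$. There is $\theta_0<1$ with the following properties.*

*(a) There are a convex quadratic $f$ on $\mathbb R^4$ with $\|\nabla^2f\|=L$, a polytope with indicator function $g$, and a nonempty open set of pairs $(x_0,x_1)$ such that the following holds. For every sequence $\theta_n\in[\theta_0,1]$, the points $p_n$ run periodically through the vertices of the polytope, and the objective error is a positive constant.*

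*(b) For every sequence $\theta_n\in[0,1]$ with $\liminf\theta_n>\theta_0$, there are a problem in $\mathbb R^5$ satisfying Assumption 4.1(a) and a starting point $x_0=x_1$ for which $\{x_n\}$ does not converge and the objective error does not tend to zero.*

*Proof* (a) Use the notation of Lemma 4.7. Let $f(p)=\|p\|_Q^2/(2\gamma)$, and let $P$ be the convex hull of the $\hat p_n$. Their mean over a period is zero, so $0\in P$ and the minimum value is zero. The first coordinate of $\hat p_n$ has constant modulus. This modulus is nonzero by (4.5), since $G\sin\omega\ne0$. Hence $f(\hat p_n)$ is a positive constant.

By (4.18), $\hat p_n$ is a vertex of $P$, and $\hat v_n$ lies in the interior of its normal cone. The projection onto $P$ therefore equals $\hat p_n$ on a neighborhood of $\hat p_n+\hat v_n=(2J-I)\hat w_n$.

Consider the affine recursion $x_{n+1}=(I-2\alpha J)w_n+2\alpha\hat p_n$. The errors $\xi_n=x_n-\hat x_n$ satisfy

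$$\xi_{n+1}=(I-2\alpha J)\big[2\xi_n-\xi_{n-1}-\eta_n(\xi_n-\xi_{n-1})-\eta_n(\hat x_n-\hat x_{n-1})\big].$$

The eigenvalues of $I-2\alpha J$ lie in $(-1/3,1)$. By Remark 3.5, when $\eta_n=0$ this recursion is a strict contraction in some norm on the pairs $\Xi_n=(\xi_n,\xi_{n-1})$. In that norm,

$$\|\Xi_{n+1}\|\le(c_0+C\eta_n)\|\Xi_n\|+C\eta_n\qquad\text{with }c_0<1 .$$

If $1-\theta_0$ and $\|\Xi_1\|$ are small enough, the points $(2J-I)w_n$ stay in the above neighborhoods. The affine recursion then coincides with Algorithm 4.2, and $p_n=\hat p_n$ for all $n$.

(b) We add a coordinate which leads the method onto the cycle. Fix $n_0\ge3$ such that $\theta_n\ge\theta_0$ for $n\ge n_0$. In $\mathbb R^4$, let $x_n=0$ for $n<n_0-1$, let $x_n=\hat x_n$ for $n\in\{n_0-1,n_0\}$, and continue as in (a).

Define $p_n$ and $v_n$ by (4.1) for all $n\ge1$, and put $p_\infty=v_\infty=0$. These vectors are bounded, and

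$$\langle v_n,p_n-p_i\rangle\ge0\qquad\text{for }n_0\le n,i\le\infty. \tag{4.19}$$

On the fifth coordinate, let $Q=0$, $x_0'=x_1'=s>0$ and $x'_{n+1}=\chi w'_n$. Here $\chi$ ranges over a small interval around $1-\alpha$. By (4.1),

$$p_n'=\frac{2\alpha-1+\chi}{2\alpha}\,w_n',\qquad v_n'=\vartheta p_n',\qquad\text{where }\ \vartheta=\frac{1-\chi}{2\alpha-1+\chi}>0 .$$

If $\theta_0$ was chosen close enough to one, the contraction argument in (a) also gives $p_n'\to0=:p'_\infty$.

The quotient $w_n'/s$ is a polynomial in $\chi$ of degree exactly $n-1$. We can therefore choose $\chi$ so that the $p_n'$ are distinct and nonzero. Each $p_n'$ with $n<n_0$ is then at a positive distance from the set of all the others, and this distance is proportional to $s$. For large $s$, this fact and (4.19) give

$$\tfrac\vartheta2(p_n'-p_i')^2+\langle v_n,p_n-p_i\rangle\ge0\qquad\text{for }1\le n,i\le\infty. \tag{4.20}$$

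Define the finite convex function

$$h(p,p')=\sup_{1\le n\le\infty}\Big\{\tfrac\vartheta2p_n'^2+\vartheta p_n'(p'-p_n')+\langle v_n,p-p_n\rangle\Big\}.$$

By (4.20), the $i$th affine function attains the supremum at $(p_i,p_i')$. Hence $h\ge h(0)=0$, and (4.2) holds. With $g=h/\gamma$, the sequence $(x_n,x_n')$ is thus generated by Algorithm 4.2.

The objective error is eventually at least $f(\hat p_n)$. The iterates cannot converge, since otherwise $\{p_n\}$ would converge too. ∎

**Corollary 4.9** *Let $\alpha_n\equiv\alpha\in(0,2/3)$. The sequence $\{x_n\}$ converges weakly for all problems satisfying Assumption 4.1(a), all starting points and all constant inertial factors in $(0,1)$ if and only if $\gamma L\le\ell(\alpha)$.*

*Proof* Combine Theorems 4.6 and 4.8. ∎

**Remark 4.10** For $2/3<\alpha<1$, no step size is safe. Take $H=\mathbb R$ and $f=0$, and let $g$ be the indicator function of $\{0\}$, so that $T=-I$. From $x_0=x_1=1$, the signs of $x_1,x_2,\dots$ alternate, and

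$$|x_{n+1}|=(2\alpha-1)\big[(1+\theta_n)|x_n|+\theta_n|x_{n-1}|\big]\qquad\forall n\ge2 .$$

This sequence is unbounded whenever $(2\alpha-1)(1+2\liminf\theta_n)>1$.

**Remark 4.11** Since $R_{\gamma\nabla f}$ is affine, it maps orbits of (2.1) to orbits of the method with the two reflections interchanged (compare Bauschke and Moursi 2016). The counterexamples therefore apply to both orders. Theorem 4.6 applies to the other order when the starting points lie in the range of $R_{\gamma\nabla f}$. This is automatic unless $1/\gamma$ belongs to the spectrum of $\nabla^2f$.

## 5 Applications

Problem (1.1) satisfies Assumption 4.1(a) with $L=2\|D\|^2$. The two experiments of Izuchukwu et al. (2023) use parameters with

$$(\theta_n,\alpha_n)\to(0.95,\,1/20)\qquad\text{and}\qquad(\theta_n,\alpha_n)\to(0.99,\,1/11).$$

Both limits violate (2.2). Since $\ell(1/20)>1.05$ and $\ell(1/11)>1.09$, Theorem 4.6 has the following consequence.

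**Corollary 5.1** *Apply Algorithm 4.2 to problem (1.1) with either of these parameter sequences and a fixed step size satisfying $2\gamma\|D\|^2\le1.05$. Then $\{p_n\}$ converges to a solution, and the objective error is $o(1/n)$.*

For the converse direction, we use eigenvalues. When $\theta=1$, an eigenvalue $\xi$ of the derivative of $T$ contributes the characteristic equation

$$z^2=(1-\alpha+\alpha\xi)(2z-1). \tag{5.1}$$

The number $z=e^{i\omega}$ is a root exactly when $\xi=1+r/(\alpha w)$, in the notation of Lemma 4.3. By (4.4), we then have

$$|\xi|^2=1-\frac{2\alpha y-(1-\alpha)y^2}{\alpha^2(1+2y)}\ge\frac{\ell_2-1}{\ell_2+1}. \tag{5.2}$$

Differentiation shows that the minimum is attained at $y=Y$, where equality holds and $\xi$ is not real. For $\gamma L>1$, we write $\delta=(\gamma L-1)/(\gamma L+1)$.

**Proposition 5.2** *Let $\alpha_n\equiv\alpha\in[1/2,2/3)$ and $\gamma L>\ell(\alpha)$. There is a problem (1.1) in $\mathbb R^2$ with $2\|D\|^2\le L$ such that, for every constant $\theta<1$ close enough to one, $\{x_n\}$ fails to converge for almost every $(x_0,x_1)$.*

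*Proof* Move the minimizing point $z$ in (5.2) slightly outside the unit circle. This gives a nonreal $\xi$ with $|\xi|^2<\delta$ for which (5.1) has a root of modulus greater than one.

Choose $c_1\in(0,1)$ and $c_2\in(0,\delta)$ with $c_1c_2=|\xi|^2$. Since $2|\operatorname{Re}\xi|\le c_1+c_2$, there is a symmetric matrix $C$ with eigenvalues $c_1,-c_2$ and with $C_{11}-C_{22}=2\operatorname{Re}\xi$. Comparing traces and determinants, we see that $\xi$ is an eigenvalue of $\operatorname{diag}(1,-1)C$.

After multiplying $C$ by a number close to one, we may also assume that the four matrices

$$(1-\alpha)I+\alpha\operatorname{diag}(\pm1,\pm1)C$$

are invertible. The root outside the unit circle persists under this change, and also for $\theta$ near one.

Put $Q=(I-C)(I+C)^{-1}$, so that $0\prec Q\prec\gamma LI$ and $2J-I=C$. Choose $D$ with $2\gamma D^{\mathsf T}D=Q$, and choose $u$ so that $\nabla f(1,0)=(-\beta,0)$. Then $(1,0)$ is the unique solution, and $T$ has a unique fixed point.

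The reflection $R_{\gamma\nabla f}$ maps this fixed point to $(1+\gamma\beta,0)$. Near the fixed point, $T$ is therefore affine with derivative $\operatorname{diag}(1,-1)C$. Because of the unstable root, the pairs $(x_n,x_{n-1})$ of any convergent orbit eventually lie in one fixed proper affine subspace of $\mathbb R^4$.

The mapping $(x_n,x_{n-1})\mapsto(x_{n+1},x_n)$ has finitely many affine pieces, all of them invertible. Its preimages of null sets are thus null, and the assertion follows. ∎

**Remark 5.3** For $\alpha<1/2$, eigenvalues do not detect the threshold. Let $H$ be finite-dimensional, let $g$ be quadratic and let $\ell_1<\gamma L<\ell_2$. The derivative of $T$ is a product $RC$ of symmetric matrices with $\|R\|\le1$ and $-\delta I\preceq C\preceq I$.

Suppose that $RCx=\xi x$ with $x\ne0$ and $\xi$ nonreal. Since $\xi\,x^*Cx=x^*CRCx$ is real, we have $x^*Cx=0$. From $(I-C)(\delta I+C)\succeq0$, we obtain $\|Cx\|^2\le\delta\|x\|^2$, and so $|\xi|^2\le\delta$.

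By (5.2), no root of (5.1) meets the unit circle as $\xi$ ranges over this disc. Remark 3.5 covers $\xi=0$ and all real $\xi\in[-1,1)$. Hence every eigenvalue other than $1$ gives decaying modes, although the method cycles on the problem of Theorem 4.8.

## 6 Final remarks

For relaxation parameters in $(0,2/3)$, the number $\ell(\alpha)/L$ is the largest fixed step size at which Algorithm 4.2 converges for every constant inertial factor in $(0,1)$ on every problem satisfying Assumption 4.1(a). Strictly below it, the restriction of Izuchukwu et al. (2023) can be relaxed as far as Nesterov's inertia with $\hat\theta>3$.

We have not decided the case $\alpha=2/3$, nor the case $\gamma L=\ell(\alpha)$ with $\theta_n\to1$. We have also not determined the largest step size for one prescribed $\theta<1$. Finally, for $\alpha<1/2$, we do not know whether the $\ell^1$ norm allows larger steps than a general convex regularizer.

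## References

Alvarez F, Attouch H (2001) An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set Valued Anal 9:3–11

Attouch H, Cabot A (2018) Convergence rates of inertial forward-backward algorithms. SIAM J Optim 28:849–874

Attouch H, Cabot A (2020) Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math Program 184:243–287

Attouch H, Peypouquet J (2016) The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. SIAM J Optim 26:1824–1834

Bauschke HH, Moursi WM (2016) On the order of the operators in the Douglas–Rachford algorithm. Optim Lett 10:447–455

Bot RI, Csetnek ER, Hendrich C (2015) Inertial Douglas–Rachford splitting for monotone inclusion problems. Appl Math Comput 256:472–487

Browder FE (1968) Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull Am Math Soc 74:660–665

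Chambolle A, Dossal C (2015) On the convergence of the iterates of the fast iterative shrinkage/thresholding algorithm. J Optim Theory Appl 166:968–982

Giselsson P, Fält M (2018) Envelope functions: unifications and further properties. J Optim Theory Appl 178:673–698

Goldstein T, O'Donoghue B, Setzer S, Baraniuk R (2014) Fast alternating direction optimization methods. SIAM J Imaging Sci 7:1588–1623

Goujaud B, Taylor A, Dieuleveut A (2023) Provable non-accelerations of the heavy-ball method. arXiv:2307.11291

Izuchukwu C, Shehu Y, Reich S (2023) An inertial-type method for solving image restoration problems. Soft Comput 27:16571–16587

Lessard L, Recht B, Packard A (2016) Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J Optim 26:57–95

Lions PL, Mercier B (1979) Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal 16:964–979

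Opial Z (1967) Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull Am Math Soc 73:591–597

Patrinos P, Stella L, Bemporad A (2014) Douglas–Rachford splitting: complexity estimates and accelerated variants. In: 53rd IEEE Conference on Decision and Control, pp 4234–4239

Poon C, Liang J (2019) Trajectory of alternating direction method of multipliers and adaptive acceleration. In: Advances in Neural Information Processing Systems 32

Szegő G (1975) Orthogonal polynomials, 4th edn. American Mathematical Society, Providence

Zames G, Falb PL (1968) Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J Control 6:89–108
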